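# Rank-Two Structural Interventions Identify Almost All Regular Graphs of Fixed Degree in Constantly Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph conjoint attention networks (CATs) combine feature attention with a structural intervention, a low-rank matrix fitted to the adjacency matrix. We determine how much discriminative power this intervention carries on random $d$-regular graphs with $n$ nodes and fixed $d\ge3$, where the 1-WL test has none. Each node receives $b$ bits of its own structural attention score under each of $H$ interventions of fixed, distinct ranks at least two, with $b$ between a constant and $\log_2 n$. We prove that $L$ rounds of message passing separate all nodes with high probability once $Hb(d-1)^L$ exceeds a constant multiple of $\log n$. No labels of the same length can do better, except in the constant. Consequently, a CAT with this input and with node-wise maps between layers identifies almost every $d$-regular graph at constant depth from one rank-two intervention. With a constant number of interventions, one layer suffices. The proof compares extreme eigenvectors with Gaussian fields on events of arbitrarily small polynomial probability.

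## 1 Introduction

Message-passing graph neural networks (GNNs), including graph attention networks [2], are at most as powerful as the one-dimensional Weisfeiler–Leman (1-WL) test [3, 4]. This test identifies almost all graphs [5], but it cannot distinguish any two regular graphs of the same size and degree. Random regular graphs are therefore a standard test for additions to message passing.

He, Ong and Bai [1] proposed one such addition. Their Conjoint Attentions use a matrix $\mathbf C=\mathbf V\mathbf V^T$ learned from the graph by matrix factorization or self-expressiveness. They compare the resulting aggregators with the 1-WL test, and they suggest that structures on which the conjoint scores collide should be rare. Their analysis treats $\mathbf C$ as an arbitrary array. It leaves open how rare collisions are for the matrix that is actually learned.

On a regular graph, a rank-two intervention contains only one nonconstant eigenvector. This vector is a deterministic function of the whole graph. To separate all nodes, one must bound collision probabilities below $n^{-2}$, which limit theorems for eigenvectors do not do. One must also treat nearby pairs of nodes and nodes on short cycles.

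This paper answers the question for every fixed degree $d\ge3$. The contributions are as follows.

- We prove a law relating depth, precision and the number of interventions. With $H$ interventions of fixed distinct ranks, each read to $b$ bits, where $b_0(d)\le b\le\log_2n$, all nodes are separated after $L$ rounds when $Hb(d-1)^L\ge K_0(d)\log_2 n$. This is optimal up to the value of $K_0$. It tolerates adversarial errors of size $2^{-b}/n$ in the entries of the interventions.
- We deduce that a CAT whose nodes receive their own structural scores as input, and which has node-wise maps between layers, identifies almost all $d$-regular graphs at constant depth. Rank two suffices, under either attention strategy of [1].
- We prove a Gaussian upper bound for the joint law of finitely many extreme eigenvectors near any two nodes. It holds on a single event of high probability, with additive error $O(n^{-K})$ for every $K$.

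## 2 Related works

**Identifying regular graphs.** Bollobás [6] separated the nodes of a random regular graph by their distance profiles. Mossel and Sun [7] showed that unlabelled neighborhoods become distinct at radius about $\frac12\log_{d-1}n$. The guarantees for distance encoding [8] and nested GNNs [9] use neighborhoods of this logarithmic radius. Isaev et al. [10] proved that color refinement turns every nontrivial coloring into a discrete one when $d$ and $n-d$ tend to infinity. Random node features also separate nodes [11], but they are not functions of the graph.

**Spectral encodings.** The worst-case power of spectral invariants is studied in [12], and that of truncated encodings in [13]. Yan et al. [14] study node localization from anchor distances combined with quantized spectral coordinates. Our converse is a counting argument in the spirit of theirs. We know of no earlier proof that boundedly many eigenvectors and boundedly many rounds separate all nodes of a random regular graph of fixed degree.

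**Eigenvectors of random regular graphs.** Backhausz and Szegedy [15] proved that eigenvectors are locally close to Gaussian waves, possibly of variance zero. He, Huang and Yau [16] proved that the extreme eigenvectors converge weakly, on a fixed ball, to independent waves of variance one. Berry–Esseen rates are reported in [17].

The closest work to our proof is [16]. We take from it the idea of writing an eigenvector as a kernel sum over randomized boundary values, which builds on local resampling [18, 19]. We also use the local law of [19] and the edge universality of [20]. What we add is a comparison that remains valid for polynomially rare events, around every pair of nodes, including those near cycles.

## 3 Graph conjoint attention networks on regular graphs

### 3.1 Notations and preliminaries

Fix $d\ge3$, and put $q=d-1$ and $\rho=2\sqrt q$. Let $G$ be a uniformly random simple $d$-regular graph on $[n]$, with $dn$ even. "With high probability" means with probability tending to one as $n\to\infty$.

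The adjacency matrix $\mathbf A$ has eigenvalues $d=\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. The set $\mathcal N_i$ consists of $i$ and its neighbors. We write $B_t(I)$ for the subgraph induced by the nodes within distance $t$ of $I$.

### 3.2 Structural interventions

The two interventions of [1] are matrices $\mathbf C=\mathbf V\mathbf V^T$ with $\mathbf V\in\mathbb R^{n\times r}$. Matrix factorization (MF) minimizes $\|\mathbf A-\mathbf C\|_F$, and self-expressiveness (SC) minimizes $\|\mathbf A-\mathbf C\mathbf A\|_F$. We use the spectral minimizers

$$
\mathbf C^{\rm MF}=\sum_{k\le r}\max(\lambda_k,0)\,u_ku_k^T,\qquad 
\mathbf C^{\rm SC}=\sum_{k\in I_r}u_ku_k^T .
$$

Here $I_r$ indexes the $r$ eigenvalues of largest modulus, with positive ones preferred in a tie. The structural scores are

$$
s_{ij}=\frac{\exp(\mathbf C_{ij})}{\sum_{k\in\mathcal N_i}\exp(\mathbf C_{ik})},\qquad j\in\mathcal N_i .
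$$

### 3.3 Conjoint attention layer

Let $f_{ij}$ be the feature attention of [2]. The *implicit* strategy takes $\alpha_{ij}=r_ff_{ij}+r_ss_{ij}$, with positive weights $r_f+r_s=1$. The *explicit* strategy takes $\alpha_{ij}\propto f_{ij}s_{ij}$, normalized over $\mathcal N_i$. A layer computes

$$
\mathbf h_i\longmapsto\varphi\Big(\sum_{j\in\mathcal N_i}\alpha_{ij}\mathbf W\mathbf h_j+\frac{\epsilon}{d+1}\mathbf W\mathbf h_i\Big). \tag{1}
$$

The argument of $\varphi$ is the aggregation of [1]. As in [3], we allow an arbitrary node-wise map $\varphi$ after it. A network *identifies* $G$ if every $d$-regular graph on $n$ nodes with the same multiset of final embeddings is isomorphic to $G$.

### 3.4 Reading the intervention

Attention weights sum to one. Hence (1) maps constant features on a regular graph to constant features, whatever $\mathbf C$ is. We remove this obstruction by giving each node its own score $s_{ii}$ as input.

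Consider $H$ interventions, all MF or all SC, of ranks $2\le r_1<\dots<r_H$. Define

$$
X_i^{(h)}=n\log\big((d+1)s_{ii}^{(h)}\big),\qquad 
\chi_0(i)=\Big(\lfloor 2^bX_i^{(h)}\rfloor \bmod 2^b\Big)_{h\le H}.
$$

Thus $\chi_0(i)$ has $Hb$ bits. The factor $n$ reflects the natural size $1/n$ of the entries of $\mathbf C$. One round of refinement replaces $\chi_t$ by

$$
\chi_{t+1}(i)=\big(\chi_t(i),\{\!\{\chi_t(j):j\sim i\}\!\}\big).
$$

A *contamination* changes each entry of each intervention by at most $2^{-b}/n$ before the scores are computed. It may depend arbitrarily on $G$.

## 4 Theoretical analysis

The main theorem gives a condition under which no two nodes collide.

**Theorem 1.** *For every $d\ge3$ there are constants $b_0$ and $K_0$, depending only on $d$, with the following property. Fix ranks $2\le r_1<\dots<r_H$ and either type of intervention. Let $b=b(n)$ and $L=L(n)\ge0$ be integers with $b_0\le b\le\log_2n$ and*

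$$
H\,b\,(d-1)^L\ \ge\ K_0\log_2 n. \tag{2}
$$

*Then, with high probability, $\chi_L$ is injective for every contamination.*

All proofs are in the appendix. For Theorem 1, we cut a large ball around two nodes out of $G$ and join the loose ends in pairs. The result is almost a uniformly random smaller regular graph, and the new edges are almost independent uniform edges of it. Near the two nodes, each extreme eigenvector of $G$ is then close to a sum of many small independent terms. The error in this representation is bounded deterministically, which is why very rare events can be controlled.

The next theorem shows that no other choice of labels improves on (2), apart from the constant.

**Theorem 2.** *Suppose any rule assigns $M$-bit labels to the nodes and directed edges of each $d$-regular graph on $n$ nodes. Suppose a deterministic message-passing network runs for $L$ rounds on these labels alone. If $M(d-1)^L\le\frac1{18}\log_2n$, then its node embeddings take at most $\sqrt n$ values, and it identifies only an $o(1)$ fraction of the graphs.*

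Conjoint attention layers can carry out the refinement, which gives the following.

**Corollary 1.** *Fix $d$, the ranks and the type of intervention, and let $b_0\le b\le\log_2n$. Let $L\ge0$ be the least integer satisfying (2). For either attention strategy there is a network with $L+1$ layers of the form (1) and width $O(\log n)$ that identifies $G$ with high probability. Its input at node $i$ is $\chi_0(i)$ and one further bit computed from the scores $s_{ij}$. In particular:*

1. *One rank-two intervention with $b=\lfloor\log_2n\rfloor$ needs a number of layers bounded in terms of $d$ alone.*
2. *Interventions of ranks $2,\dots,H+1$ with $b=\lfloor\log_2n\rfloor$ need one layer, once $H\ge H_0(d)$.*
3. *One rank-two intervention with $b=b_0$ needs at most $\log_{d-1}\log n+O(1)$ layers.*

## 5 Discussions

### 5.1 Comparisons with the 1-WL test and with augmented features

The 1-WL test gives the same output on all $d$-regular graphs with $n$ nodes. Corollary 1 shows that the smallest nontrivial intervention of [1] distinguishes almost every one of them from all the others, once a node can read its own score.

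The gain comes from the information in $\mathbf C$, since the attention weights are nearly uniform on these graphs. Theorem 1 therefore applies equally to any injective message-passing network given $\chi_0$ as an augmented feature. There is no conflict with the logarithmic radius in [7], because fitting $\mathbf C$ is a global computation.

### 5.2 Potential limitations

First, the degree and ranks are fixed, and the constants are not explicit. We do not settle whether $H=1$ and $L=0$ suffice at unlimited precision.

Second, the results concern expressive power. They do not say that training finds the required node-wise maps.

Third, contamination refers to errors in $\mathbf C$, not in the edges. Without contamination, the output is an isomorphism invariant whenever the eigenvalues used are simple, which holds with high probability. With contamination, isomorphic graphs may receive different outputs.

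## 6 Conclusion

On random regular graphs of fixed degree, the structural scores of Conjoint Attention separate all nodes as quickly as any labels of the same length can, up to an additive constant in the depth. One rank-two intervention, read to logarithmic precision, gives constant depth. Growing degrees and random lifts of a fixed graph are natural next cases.

## Appendix A. Proof of Theorem 1

Throughout, $n$ is large and $r=r_H$. Constants written $C$ depend only on $d$. Constants in $O(\cdot)$ may also depend on $r$ and on a fixed exponent $K$.

### A.1 Gaussian fields on tree extensions

Let $T$ be a finite graph of maximum degree at most $d$. Its *tree extension* $\hat T$ is the $d$-regular graph obtained by attaching $d-\deg(p)$ infinite $q$-ary trees to each node $p$. Let $\hat{\mathbf A}$ be its adjacency operator. An edge leaving $T$ is a *port*. We denote a port by its outer endpoint $y$, and its inner endpoint by $p(y)$.

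Suppose each component of $T$ has at most one cycle. Let $N_t(a,a')$ count the non-backtracking walks of length $t$ from $a$ to $a'$ in $\hat T$. Then $N_t\le3$, since at most one such walk uses no cycle edge, and at most one runs along the cycle in each direction. For $|x|\le q^{-1/2}$ put

$$
\Gamma_x(a,a')=\sum_{t\ge0}N_t(a,a')x^t .
$$

This symmetric kernel is uniformly Lipschitz in $x$. The recursion for non-backtracking walks and the bound on $N_t$ give

$$
(x^{-1}+qx-\hat{\mathbf A})\Gamma_x=(x^{-1}-x)\mathbf I,\qquad |\Gamma_x(a,a')|\le Cq^{-\operatorname{dist}(a,a')/2}. \tag{3}
$$

If $\operatorname{Im}z>0$, write $z=x^{-1}+qx$ with $|x|<q^{-1/2}$. The columns of $\Gamma_x$ are then square summable, so

$$
(z-\hat{\mathbf A})^{-1}=\frac{x}{1-x^2}\,\Gamma_x. \tag{4}
$$

For a sign $\varsigma=\pm1$, the spectral edge $z=\varsigma\rho$ corresponds to $x=\varsigma q^{-1/2}$. At this value, write $\Gamma=\Gamma_x$ and $g=x/(1-x^2)$. Define the Gaussian field of sign $\varsigma$ by

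$$
\Psi(a)=d^{-1/2}\sum_{\text{ports }y}\Gamma(a,p(y))\,Z_y,\qquad a\in T, \tag{5}
$$

where the $Z_y$ are independent standard normal variables.

For $a\in T$ we have $\Gamma(a,y)=x\Gamma(a,p(y))$. Adding $y$ to $T$ therefore replaces $Z_y$ by $x$ times a sum of $q$ standard normal variables, which is again standard normal. So the law of $\Psi$ is consistent when $T$ is enlarged inside $\hat T$.

### A.2 Cited results and the good event

Fix a sufficiently small $\mathfrak c>0$, and put $R=(\mathfrak c/4)\log_qn$. Call a graph *tree-like* if every ball of radius $R$ has at most one cycle and at most $n^{\mathfrak c}$ of these balls have a cycle. We use three results.

**Local law** ([19, Theorem 4.2]; see also [16, Section 2]). There are $\mathfrak b>0$ and $0<\mathfrak t\le\mathfrak c/4$ such that, for all fixed $\mathfrak o,K>0$, the probability that $G$ is tree-like and violates one of the following is $O(n^{-K})$.

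- **(S1)** Every unit eigenvector satisfies $\|u\|_\infty\le n^{-1/2+\mathfrak o}$.
- **(S2)** For all nodes $a,a'$ and all $|z|\le2d$ with $\operatorname{Im}z\ge n^{-0.9}$, the entry $(z-\mathbf A)^{-1}_{aa'}$ is within $n^{-\mathfrak b}$ of the same entry for the tree extension of $B_{\mathfrak t\log_qn}(\{a,a'\})$.

**Edge universality** ([20, Theorem 1.2]). At either edge $\pm\rho$, any fixed number of extreme nontrivial eigenvalues converge jointly, on the scale $n^{-2/3}$, to the GOE edge limit. The points of this limit are almost surely distinct.

**Gaussian approximation** ([21, Theorem 1.1]). Let $\Sigma$ be a sum of independent centered vectors in $\mathbb R^D$, each of norm at most $\tau$. Let $Z$ be centered Gaussian with the same covariance. For every Borel set $S$ and every $\delta>0$,

$$
\mathbb P(\Sigma\in S)\le\mathbb P(Z\in S^\delta)+CD^{5/2}\exp\!\Big(-\frac{\delta}{CD^{5/2}\tau}\Big). \tag{6}
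$$

Here and below, $S^\delta$ is the $\delta$-neighborhood of $S$ in the maximum norm.

Set

$$
\kappa=\frac{\min(\mathfrak b,\mathfrak t,0.1)}{1000},\quad c=\frac\kappa{10},\quad \mathfrak o=\frac\kappa{100},\quad \gamma=n^{-0.7},\quad\eta=n^{-0.85}.
$$

Let $J=\{2,\dots,r\}\cup\{n-r+2,\dots,n\}$, with $\varsigma_k=1$ on the first part and $\varsigma_k=-1$ on the second. Let $\Omega$ be the event that:

1. every ball of radius $10R$ has at most one cycle, and at most $n^{3\mathfrak c/4}$ balls of radius $R$ have a cycle;
2. (S1) and (S2) hold;
3. for $k\in J$, we have $|\lambda_k-\varsigma_k\rho|\le n^{-1/2}$ and $|\lambda_k-\lambda_l|\ge2\gamma$ for all $l\ne k$.

In the configuration model [22], a given ball of radius $t$ has a cycle with probability $O(q^{2t}/n)$, and two cycles with probability $O(q^{4t}/n^2)$. So item 1 holds with high probability. The cited results give items 2 and 3. Thus $\mathbb P(\Omega)\to1$.

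By (4), a tree-like graph satisfying (S2) has $|(z-\mathbf A)^{-1}_{aa}|\le C$ for all $z$ allowed in (S2). If also $|z-\varsigma\rho|\le2n^{-1/2}$, the parameter in (4) is within $O(n^{-1/4})$ of $x=\varsigma q^{-1/2}$. Hence, on $\Omega$, for such $z$ and $t_0\le\mathfrak t\log_qn$,

$$
(z-\mathbf A)^{-1}_{aa'}=g\sum_{t\le t_0}N^G_t(a,a')x^t+O\big(q^{-t_0/2}+n^{-\mathfrak b}+n^{-1/4}\big), \tag{7}
$$

where $N_t^G$ counts non-backtracking walks in $G$.

Fix nodes $i\ne j$, and abbreviate $B_t=B_t(\{i,j\})$. Call the pair *clean at $\ell$* if $B_{4\ell}$ is the ball of radius $4\ell$ around $\{i,j\}$ in the tree extension of $B_\ell$.

Put $\ell_0=\lfloor\kappa\log_qn\rfloor$. On $\Omega$, every pair is clean at some $\ell\in\{\ell_0,4\ell_0,16\ell_0\}$. Indeed, for $t\le64\ell_0$, the number of edges of $B_t$ minus its number of nodes is nondecreasing and lies in $\{-2,-1,0\}$. It therefore agrees at two consecutive radii among $\ell_0,4\ell_0,16\ell_0,64\ell_0$. Between these radii each new node brings exactly one new edge.

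### A.3 Gaussian comparison for rare events

**Proposition 1.** *Let $\ell\in\{\ell_0,4\ell_0,16\ell_0\}$ and $q^L\le\log^2n$. Let $B$ be a labelled graph with at most one cycle per component. Suppose the event*

$$
\mathcal E_B=\{B_\ell=B\text{ and }(i,j)\text{ is clean at }\ell\}
$$

*has positive probability. Let $\Psi_k$, $k\in J$, be independent fields (5) on $B$ of signs $\varsigma_k$. Let $S\subset\mathbb R^{J\times B_L}$ be a Borel set invariant under negating the block of any $k\in J$. Then for every fixed $K$, uniformly in these choices,*

$$
\mathbb P\Big(\Omega,\ (\sqrt n\,u_k|_{B_L})_{k\in J}\in S\ \Big|\ \mathcal E_B\Big)\le2\,\mathbb P\Big((\Psi_k|_{B_L})_{k\in J}\in S^{n^{-c}}\Big)+O(n^{-K}).
$$

**Proof.**

*Step 1: cutting out the ball.* Give every node a uniformly random ordering of its $d$ edges. Condition on $\mathcal E_B$ and on the positions of the edges of $B$ in these orderings. Each port now has a name, consisting of its inner endpoint and its position.

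A component of $B$ can have an odd number of ports only if $d$ is odd. In that case, add the outer endpoint of its first port, and condition on the label of this node and the position of that edge at it. This changes the number of ports by the odd number $d-2$. Call the resulting graph $T$. It has $2m=O(q^\ell)$ ports, with an even number in each component.

Pair the ports within components so that paired ports are joined by edge-disjoint paths in $T$. A pairing of least total length in a spanning forest has this property. Fix one that depends only on the conditioned data, and write $y^*$ for the partner of $y$.

By cleanliness, the outer endpoints are distinct and nonadjacent. Let $Y$ be the set of them. Delete $T$ and add the $m$ edges $yy^*$, each taking the positions of the two deleted ports. This gives a simple $d$-regular graph $G'$ on the remaining $n'=n-|T|$ nodes, together with a list of $m$ directed edges. These data determine $G$.

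Let $\mathbb Q$ be the law of a uniform $G'$, with uniform edge orderings and $m$ independent uniform directed edges. The image of our map contains every outcome in which the listed edges have disjoint, nonadjacent tree neighborhoods of radius $4\ell$. These outcomes have $\mathbb Q$-probability $1-o(1)$, because a uniform $G'$ is tree-like with high probability and

$$
mn^{\mathfrak c-1}+m^2q^{8\ell}/n=o(1).
$$

The conditional law of our data is uniform on the image. It is therefore at most $2\mathbb Q$.

If $G\in\Omega$, then $G'$ is tree-like. A ball of radius $R$ in $G'$ that misses $Y$ is a ball of $G$. In a ball that meets $Y$, replace each new edge by its path through $T$. This gives a connected subgraph of $B_{3R}$, which has at most one cycle on $\Omega$. The paths are edge-disjoint, so the replacement does not decrease the dimension of the cycle space. Only $O(q^{3R})=O(n^{3\mathfrak c/4})$ balls meet $Y$, which proves the claim.

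By the local law, at a cost of $O(n^{-K})$ we may assume that $G'$ also satisfies (S1) and (S2). Steps 2 and 3 are deterministic under this assumption and $\Omega$.

*Step 2: matching the eigenvectors.* Let $\mathbf A'$ be the adjacency matrix of $G'$. Take $\mathbf M\in\{\mathbf A,\mathbf A'\}$, $\mu\in[-d,d]$ and $\delta\in\{\eta,\gamma\}$. Let $\mathbf R$ be the sum of $uu^T/(\mu-\lambda)$ over the eigenpairs of $\mathbf M$ with $|\lambda-\mu|\ge\delta$. Then

$$
\|\mathbf Re_a\|^2\le\frac2\delta\,\big|\operatorname{Im}(\mu+\mathrm i\delta-\mathbf M)^{-1}_{aa}\big|\le\frac C\delta. \tag{8}
$$

Let $(\mu,v)$ be a unit eigenpair of $\mathbf A'$, and extend $v$ by zero on $T$. Then

$$
w:=(\mu-\mathbf A)v=\sum_{y\in Y}\big(v(y^*)e_y-v(y)e_{p(y)}\big),\qquad \|w\|_1=O(q^\ell n^{-1/2+\mathfrak o})\le n^{-0.45}. \tag{9}
$$

The component of $v$ along eigenvalues of $\mathbf A$ at distance at least $\eta$ from $\mu$ is $\mathbf Rw$. By (8), its squared norm is $O(n^{-0.05})$. In particular, $\mathbf A$ has an eigenvalue within $\eta$ of $\mu$.

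Conversely, let $(\lambda,u)$ be a unit eigenpair of $\mathbf A$. The restriction $\bar u$ of $u$ to $G'$ has norm $1-o(1)$, and

$$
(\lambda-\mathbf A')\bar u=\sum_{y\in Y}\big(u(p(y))-u(y^*)\big)e_y .
$$

The same argument shows that $\mathbf A'$ has an eigenvalue within $\eta$ of $\lambda$.

For $k\in J\cup\{1\}$, the eigenvalue $\lambda_k$ is at distance at least $2\gamma$ from all others. So every unit eigenvector of $\mathbf A'$ with eigenvalue within $\eta$ of $\lambda_k$ equals $\pm u_k+o(1)$ in norm. By orthogonality there is exactly one such eigenpair $(\mu_k,v_k)$, up to sign.

Every eigenvalue of $\mathbf A'$ is within $\eta$ of one of $\mathbf A$. Hence $\mu_k$ has the same position as $\lambda_k$, counted from its end of the spectrum. Thus $(\mu_k,v_k)$ can be chosen as a function of $G'$ alone.

*Step 3: a boundary formula.* Fix $k\in J$. Write $v_k=\theta u_k+\mathbf Rw$, where now $\mathbf M=\mathbf A$, $\mu=\mu_k$ and $\delta=\gamma$. This $\mathbf R$ omits exactly the $k$th eigenpair. By (8) and (9), $1-\theta^2=O(n^{-0.2})$.

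With $z=\mu_k+\mathrm i\eta$, the inequality $|1/t-1/(t+\mathrm i\eta)|\le\eta/t^2$ gives

$$
\big|\mathbf R_{aa'}-(z-\mathbf A)^{-1}_{aa'}\big|\le\frac{\|u_k\|_\infty^2}{\eta}+\eta\,\|\mathbf Re_a\|\,\|\mathbf Re_{a'}\|\le n^{-0.1}.
$$

Let $a\in B_L$ and $a'\in T\cup Y$. Walks of length at most $4\ell$ between them stay in $B_{4\ell}$, so they are the same in $G$ and $\hat T$. Applying (7) with $t_0=4\ell$, we get

$$
\mathbf R_{aa'}=g_k\Gamma_k(a,a')+O(q^{-2\ell}),
$$

where $x_k,g_k,\Gamma_k$ belong to the sign $\varsigma_k$.

Since $v_k(a)=0$, we have $\theta u_k(a)=-(\mathbf Rw)(a)$. Substitute (9) and use $\Gamma_k(a,y)=x_k\Gamma_k(a,p(y))$. With a sign that does not depend on $a$,

$$
\pm\sqrt n\,u_k(a)=d^{-1/2}\sum_{y\in Y}\Gamma_k(a,p(y))\,\zeta_{k,y}+O(n^{-\kappa/2}), \tag{10}
$$

where

$$
\zeta_{k,y}=g_k\sqrt{dn'}\,\big(v_k(y)-x_kv_k(y^*)\big).
$$

*Step 4: independent summands.* Work under $\mathbb Q$. Fix a graph $G'$ that satisfies (S1) and $|\mu_k-\varsigma_k\rho|\le2n^{-1/2}$ for $k\in J$. The $m$ vectors $(\zeta_{k,y},\zeta_{k,y^*})_{k\in J}$ are then independent.

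For a uniform directed edge $(y,y^*)$,

$$
\mathbb Ev_k(y)=0,\qquad n'\,\mathbb Ev_k(y)v_l(y)=\delta_{kl},\qquad n'\,\mathbb Ev_k(y)v_l(y^*)=\delta_{kl}\,\mu_k/d .
$$

So different indices $k$ are uncorrelated, and

$$
\operatorname{Var}\zeta_{k,y}=g_k^2\big(d(1+x_k^2)-2x_k\mu_k\big),\qquad 
\operatorname{Cov}(\zeta_{k,y},\zeta_{k,y^*})=g_k^2\big((1+x_k^2)\mu_k-2dx_k\big).
$$

We have $x_k^2=1/q$ and $g_k^2=q/(q-1)^2$. At $\mu_k=\varsigma_k\rho=2/x_k$, these two expressions equal $1$ and $0$. Each of the $m$ vectors therefore has covariance $\mathbf I+O(n^{-1/2})$.

Let $\Sigma$ be the vector of sums in (10). Its dimension is $D=O(\log^2n)$. Since $\operatorname{dist}(a,p(y))\ge\ell-L$, (3) and (S1) show that each listed edge contributes a vector of norm at most $n^{-\kappa/3}$. So (6), with $\delta=n^{-c}/3$, has error $O(n^{-K})$.

A Gaussian vector with the covariance of $\Sigma$ is obtained from (5) by multiplying each pair $(Z_{k,y},Z_{k,y^*})$ by a matrix $\mathbf I+O(n^{-1/2})$. It is within $n^{-c}/3$ of $(\Psi_k)$ except with probability $O(n^{-K})$.

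By (10) and the sign invariance of $S$, the event in the proposition implies $\Sigma\in S^{n^{-c}/3}$, outside the exceptional event of Step 1. Combining these three approximations with the bound $2\mathbb Q$ completes the proof. $\square$

### A.4 Two Gaussian lemmas

**Lemma 1.** *There is $\sigma_0=\sigma_0(d)>0$ with the following property. Let $B$ be as in Proposition 1, and let $L=0$ or $2\le L\le\ell$. After possibly exchanging $i$ and $j$, there is a set $P$ of $\max(1,q^{L-2})$ nodes at distance $L$ from $i$ and outside $B_L(j)$ such that, for either sign $\varsigma$,*

$$
\Psi=\Psi^\circ+\sigma\sum_{a\in P}\xi_ae_a\quad\text{on }P\cup B_L(j).
$$

*Here $\sigma\ge\sigma_0$, and the $\xi_a$ are independent standard normal variables, independent of $\Psi^\circ$.*

**Proof.** Obtain $T_0$ from $B$ by repeatedly deleting leaves other than $i$ and $j$. It has the same tree extension as $B$. In each of its components $\sum(\deg-2)\le0$, and only $i$ and $j$ can have degree below two. Hence $\deg i+\deg j\le4$, and we may assume $\deg i\le2$. So a full $q$-ary tree hangs from $i$.

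*Case $L\ge2$.* This tree has $q^{L-2}$ nodes at distance $L-1$ from $i$. Choose two children $a,\bar a$ of each, and let $P$ consist of the nodes $a$. All these children are at distance more than $L$ from $j$.

Represent $\Psi$ using the ports of $T=T_0\cup B_L$, and put

$$
\xi_a=(2q)^{-1/2}\Big(\sum_{p(y)=a}Z_y-\sum_{p(y)=\bar a}Z_y\Big).
$$

These are independent standard normal variables. For $a'\in T$,

$$
\operatorname{Cov}(\Psi(a'),\xi_a)=\sqrt{q/(2d)}\,\big(\Gamma(a',a)-\Gamma(a',\bar a)\big).
$$

The difference vanishes for $a'\notin\{a,\bar a\}$. For $a'=a$, the walks that visit a cycle cancel, leaving $1-x^2=1-1/q$. Regressing $\Psi$ on the $\xi_a$ proves the claim.

*Case $L=0$.* Take $P=\{i\}$. It suffices to bound $\operatorname{Var}(\Psi(i)-\beta\Psi(j))$ from below, uniformly in $\beta\in\mathbb R$.

Put $f=\Gamma(i,\cdot)-\beta\Gamma(j,\cdot)$. Let $M$ be the maximum of $|f|$ over nodes of degree at most two in $T_0$. Each such node has a port, so the variance is at least $M^2/d$ by (5). By (3), $\hat{\mathbf A}f=\varsigma\rho f$ away from $i$ and $j$. Also $f(y)=xf(p(y))$ at every port of $T_0$.

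The set $F$ of nodes of degree at least three in $T_0$ has at most two elements, and $i\notin F$. We claim that $|f|\le CM$ on $F$.

- Suppose $j\notin F$ and $F\ne\emptyset$. Let $p\in F$ maximize $|f|$ on $F$. The equation at $p$ gives
$$
\rho|f(p)|\le\big(1+(q-2)q^{-1/2}\big)|f(p)|+dM,
$$
so $|f(p)|\le dM$.
- Suppose $j\in F$. The degree count forces $T_0$ to be a cycle through $j$ with a path from $j$ to $i$, and $F=\{j\}$. The equation at a neighbor of $j$ on the cycle gives $|f(j)|\le(\rho+d)M$.

Thus $|f|\le CM$ at $i$ and all its neighbors. But $((\varsigma\rho-\hat{\mathbf A})f)(i)=x^{-1}-x$ by (3). Hence $M\ge1/C$. $\square$

Write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer.

**Lemma 2.** *Let $\xi$ be standard normal, $\sigma\ge\sigma_0$ and $|\beta|\ge\beta_0>0$. For all real $s,t$ and all $\Delta>0$,*

$$
\mathbb P\big(\|\beta(s+\sigma\xi)^2-t\|_{\mathbb T}\le\Delta\big)\le C(\beta_0,\sigma_0)\sqrt\Delta .
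$$

**Proof.** We may assume $\Delta\le1/4$. The characteristic function of $\beta(s+\sigma\xi)^2$ at $\omega$ has modulus at most $(1+4\omega^2\beta^2\sigma^4)^{-1/4}$. The Fejér kernel of order $N=\lfloor1/(4\Delta)\rfloor$ is nonnegative, and is at least a constant times $N$ on $[-\Delta,\Delta]$. Taking its expectation bounds the probability by a constant times

$$
N^{-1}\sum_{|h|\le N}(1+|h|)^{-1/2}=O(N^{-1/2}).\qquad\square
$$

### A.5 Completion of the proof

Refinement preserves injectivity, so we may take the least $L$ satisfying (2). Then $q^L=O(\log n)$. If this $L$ equals one, we prove the stronger statement with $L=0$. In every case, the set $P$ of Lemma 1 satisfies

$$
Hb|P|\ge q^{-2}K_0\log_2n. \tag{11}
$$

On $\Omega$, the $h$th intervention is $\sum_{k\in\{1\}\cup J_h}\omega_ku_ku_k^T$, where $\omega_k=\lambda_k$ for MF and $\omega_k=1$ for SC. The index sets form a chain

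$$
\emptyset=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_H\subset J.
$$

There are $O(1)$ possible chains, so we fix one.

Dropping the superscript $h$ for a moment, we have

$$
X_a=n\mathbf C_{aa}-n\log\Big(\frac1{d+1}\sum_{a'\in\mathcal N_a}e^{\mathbf C_{aa'}}\Big).
$$

A contamination changes this by at most $2\cdot2^{-b}$. Without contamination, the entries of $\mathbf C$ are $O(n^{-1+2\mathfrak o})$. Expanding the logarithm and using $\sum_{a'\in\mathcal N_a}u_k(a')=(1+\lambda_k)u_k(a)$ gives

$$
X_a^{(h)}=Q_h\big((\sqrt n\,u_k(a))_k\big)+O(n^{-1/3}),\qquad Q_h(\psi)=\sum_{k\in J_h}\beta_k\psi_k^2 .
$$

Here $\beta_k=\rho(d-\rho)/(d+1)$ for MF, and $\beta_k=(d-\varsigma_k\rho)/(d+1)$ for SC. Since $d>\rho$, these coefficients are at least some $\beta_0(d)>0$.

Fix $i,j,\ell,B$, condition on $\mathcal E_B$, and take $P$ from Lemma 1. Suppose $\Omega$ holds and $\chi_L(i)=\chi_L(j)$ for some contamination. Then the depth-$L$ trees of non-backtracking walks from $i$ and $j$ have an isomorphism preserving $\chi_0$. It sends the path from $i$ to $a\in P$ to a walk ending at a node $\pi(a)\in B_L(j)$, with $\chi_0(a)=\chi_0(\pi(a))$. Given $B$, there are at most $(d!)^{3q^L}\le C^{|P|}$ possible maps $\pi$.

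For one of these maps, the field $\psi=(\sqrt n\,u_k)_k$ satisfies

$$
\big\|Q_h(\psi(a))-Q_h(\psi(\pi(a)))\big\|_{\mathbb T}\le5\cdot2^{-b}+n^{-1/4}\qquad(a\in P,\ h\le H). \tag{12}
$$

This condition does not mention the contamination, and it defines a sign-invariant set $S$. We apply Proposition 1 to it.

By (3) and (5), the variances of the $\Psi_k$ on $B_L$ are $O(q^L)=O(\log n)$. So all their values there are at most $\log^2n$ in modulus, except with probability $O(n^{-3})$. When this bound holds, $(\Psi_k)\in S^{n^{-c}}$ implies (12) for the Gaussian fields, with right side

$$
\Delta=5\cdot2^{-b}+n^{-c/2}\le6\cdot2^{-cb/2}.
$$

Choose $k_h\in J_h\setminus J_{h-1}$, and apply Lemma 1 to each $\Psi_{k_h}$. This gives independent standard normal variables $\xi_{h,a}$. Condition on the residual fields $\Psi^\circ_{k_h}$ and on all other fields, and reveal the $\xi_{h,a}$ in order of increasing $h$.

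The values at the nodes $\pi(a)$ are now fixed. Constraint $(h,a)$ involves only the variables $\xi_{h',a}$ with $h'\le h$. By Lemma 2, it holds with conditional probability at most $C\sqrt\Delta$. Summing over $\pi$, the Gaussian probabilities total at most

$$
(C_1\sqrt\Delta)^{H|P|}+O(n^{-3}),
$$

where $C_1$ depends only on $d$. To incur the additive errors only once, we apply Proposition 1 and the bound $\log^2 n$ to the union of the sets $S$ over $\pi$.

Choose $b_0$ so that $C_1\sqrt\Delta\le2^{-cb/8}$ for $b\ge b_0$, and put $K_0=24q^2/c$. By (11), the last display is $O(n^{-3})$. Therefore

$$
\mathbb P\big(\Omega,\ \chi_L(i)=\chi_L(j)\text{ for some contamination}\ \big|\ \mathcal E_B\big)=O(n^{-3}).
$$

For fixed $i,j,\ell$, the events $\mathcal E_B$ are disjoint, and over the three values of $\ell$ they cover $\Omega$. A union bound over pairs gives total failure probability at most $\mathbb P(\Omega^c)+O(1/n)=o(1)$. $\square$

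## Appendix B. Proof of Theorem 2

After $L$ rounds, the embedding of a node is determined by its labelled depth-$L$ tree of non-backtracking walks. This tree has at most $3q^L$ nodes, so it carries at most $9q^L$ labels. Over all graphs, there are thus at most $2^{9Mq^L}\le\sqrt n$ possible embeddings.

There are consequently at most $(n+1)^{\sqrt n}$ possible output multisets. Each identifies at most one isomorphism class, and hence at most $n!$ labelled graphs. The number of labelled $d$-regular graphs is $n^{dn/2}e^{O(n)}$ [22]. Since $d\ge3$, the identified fraction tends to zero. $\square$

## Appendix C. Proof of Corollary 1

Since $L$ is minimal and $Hb=O(\log n)$, the colorings $\chi_0,\dots,\chi_{L+1}$ have $n^{O(1)}$ possible values over all $d$-regular graphs. Number these values. Encode color number $t$ by concatenating the binary expansions of $t,t^2,\dots,t^d$, padded to fixed lengths. The code has length $O(\log n)$. The coordinatewise sum of $d$ codes determines the first $d$ power sums of their numbers, and hence the multiset of colors.

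Use the first intervention in all layers. Take $\mathbf W=\mathbf I$ and $\epsilon=1/2$, and set the feature attention parameters to zero, so that $f_{ij}=1/(d+1)$. The extra input bit *flags* node $i$ if

$$
\max_{j\in\mathcal N_i}\Big|s_{ij}-\frac1{d+1}\Big|>\frac1{8(d+1)^2}.
$$

On $\Omega$, no node is flagged.

At an unflagged node, both strategies give weights $\alpha_{ij}$ within $1/(8(d+1)^2)$ of uniform. Let $\mathbf c_j$ be the current code of node $j$. Then $2(d+1)$ times the aggregate in (1) is within $1/4$, in every coordinate, of

$$
3\mathbf c_i+2\sum_{j\sim i}\mathbf c_j .
$$

Rounding recovers this vector. Its parity gives $\mathbf c_i$, and subtraction gives the sum over the neighbors. So $\varphi$ can output the code of the next color. All attention weights are positive, so a separate coordinate can preserve flags through every layer.

With high probability, $G$ has no flags and $\chi_L$ is injective on it. Suppose a $d$-regular graph $G^*$ has the same output multiset. Then $G^*$ has no flags either, so the network computes $\chi_{L+1}$ on both graphs.

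The two graphs have the same multiset of colors $\chi_L$, and these colors are all distinct. Matching equal colors gives a bijection between their nodes. Since $\chi_{L+1}$ lists the colors of the neighbors of each node, this bijection is an isomorphism. The three special cases follow by substitution in (2). $\square$
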